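\documentclass{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\DLL}{D_{\mathrm{LL}}}
\newcommand{\Err}{\mathrm{Err}}

\title{Model-free Self-fictitious-play for Monotone Ergodic Mean-field Games at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

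\maketitle

\begin{abstract}
Self-fictitious-play (SFP) approximates the equilibrium of an ergodic mean-field game (MFG) by the occupation measure of one player, but that player must know the model and solve a Hamilton--Jacobi--Bellman equation at every instant. We remove both requirements. Our player sees only her own position and a noisy record of the cost that she pays against her own belief. She does not know the drift, the running cost or the coupling, and she solves no PDE. We consider diffusions on $\T^d$ with known nondegenerate noise, additive control and a strongly convex control cost. The coupling is Lasry--Lions monotone and Lipschitz in $L^2$; it may be local, non-potential and arbitrarily strong. Suppose that the drift, the equilibrium and the marginal cost (as a function of the action) are of class $C^s$, $s\ge1$, and that the scheme is tuned to a priori bounds on the data. Then the player's feedback and belief converge almost surely to the exact Nash equilibrium, with mean square error $O(T^{-2s/(2s+d+2)})$ at time $T$. When the observation noise is nonzero, no learning rule has a better worst-case rate for the feedback, even on games without interaction. The upper bound also holds for a continuum of independent learners who pay the true mean-field cost.
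\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL07,HMC06}, describe Nash equilibria among a continuum of identical players who interact through their distribution. For the long-run average criterion the equilibrium is stationary, and the ergodic theorem suggests that one player, followed for a long time, can stand in for the whole population. Bai, Lauri\`ere, Ren and Wang \cite{BLRW} turned this idea into a learning dynamics. We ask whether the same trajectory can also replace the model and the Bellman equation, and how long it has to be. For monotone games we show that it can, and we determine the optimal rate.

\medskip
\noindent\textbf{Ergodic MFGs.}
A player on the torus $\T^d$ chooses actions $a_t\in\R^d$ and moves according to
\begin{equation}\label{eq:state}
dX_t=\bigl(b(X_t)+a_t\bigr)\,dt+\sqrt2\,dW_t .
\end{equation}
Facing a population density $m$, she minimizes the long-run average of $c(X_t,a_t)+f(m,X_t)$. With $H(x,p)=\inf_a\{a\cdot p+c(x,a)\}$, an equilibrium solves the Hamilton--Jacobi--Bellman (HJB) and Fokker--Planck system
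\begin{equation}\label{eq:MFG}
\begin{cases}
\Delta u^*+b\cdot\nabla u^*+H(x,\nabla u^*)+f(m^*,x)=\delta^*,\\
\Delta m^*-\nabla\cdot\bigl(m^*(b+\alpha^*)\bigr)=0,\qquad \alpha^*=H_p(x,\nabla u^*),\qquad \int m^*=1 .
\end{cases}
\end{equation}

\medskip
\noindent\textbf{Self-fictitious-play.}
The dynamics of \cite{BLRW}, for $b=0$, is
\[
dX_t=H_p\bigl(X_t,\nabla u^{m_t}(X_t)\bigr)\,dt+\sqrt2\,dW_t,\qquad dm_t=\lambda(\delta_{X_t}-m_t)\,dt,
\]
where $u^m$ solves the first equation of \eqref{eq:MFG} with $m$ in place of $m^*$. It builds on the self-interacting approximation of McKean--Vlasov diffusions in \cite{DRSW}. For couplings that derive from a convex function of finitely many moments, \cite{BLRW} shows that the invariant law lies within $O(\sqrt\lambda)$ of the equilibrium. The trajectory replaces the Fokker--Planck equation, which is the linear half of the system. The nonlinear half remains: each evaluation of the drift needs $c$, $f$ and the solution of an ergodic HJB equation.

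\medskip
\noindent\textbf{Learning without a model.}
Angiuli, Fouque and Lauri\`ere \cite{AFL} proposed to learn the value function and the population together along one trajectory. On finite state spaces, convergence of such schemes is known under smallness or contraction conditions \cite{AFLZ,ZKBB}, and under a ``herding'' condition \cite{ZBKG}. Contraction is also the hypothesis of the independent-learning result \cite{YCGH} and of the recent average-reward result \cite{ASAK}. In continuous spaces, \cite{FLZ} treats a discrete-time actor--critic algorithm by the asymptotic two-timescale method, and \cite{ZZH} analyzes a deterministic actor--critic flow.

Lasry--Lions monotonicity allows interactions of any strength, for which the best-response map need not contract. It gives convergence of fictitious play \cite{Perrin} and of online mirror descent \cite{Perolat}, and rates for regularized mirror descent on finite state spaces \cite{ZTWY,IAA}. These methods use the population distribution induced by the current policy, computed exactly or sampled from independent episodes. The recent schemes of \cite{Meynard} for potential games use exact best responses or gradients. We know of no earlier convergence rate for a monotone game in continuous space learned from one trajectory and scalar costs, and no matching lower bound.

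\medskip
\noindent\textbf{Our contribution: model-free SFP.}
We keep the belief update of SFP and replace the best response by a correction of the current feedback, computed from the trajectory. The player observes $X$ and her cumulative cost, corrupted by Brownian noise. Assume that $c$ is strongly convex in the action, that $f$ is monotone and $L^2$-Lipschitz, and that $b$, $\alpha^*$, $m^*$ and $a\mapsto c_a(x,a)$ are of class $C^s$ with known bounds. We prove that the feedback $\alpha$ and the belief $\widehat m$ in use at time $T$ satisfy
\[
\E\bigl[\|\alpha-\alpha^*\|_{L^2}^2+\|\widehat m-m^*\|_{L^2}^2\bigr]\le C\,T^{-\frac{2s}{2s+d+2}},
\]
and that they converge almost surely. The scheme has a single loop, the state is never reset, and the two learning rates keep a fixed ratio. If the observation noise is nonzero, the rate for the feedback is optimal among all learning rules, with no logarithmic gap. The lower bound uses games in which $f=0$ and each action is simply the minimizer of $c(x,\cdot)$. In the worst case, therefore, neither planning nor the search for an equilibrium slows learning down. For the games of \cite{BLRW} one can take $s=1$, and the rate is $T^{-2/(d+4)}$.

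The occupation measure has two roles in the scheme. It is the belief about the population, as in \cite{BLRW}. It also estimates the density with which the trajectory samples the marginal value of an action. After division by this density, the sampled vector field points towards $\alpha^*$ in $L^2(m^*)$, and the gain is at least the Lasry--Lions divergence (Proposition~\ref{prop:LL}). The proof must then control the lag between the belief and a feedback that moves by noisy projected steps. We do this with a Lyapunov functional of the past feedbacks (Proposition~\ref{prop:step}).

Several ingredients are borrowed. Division by the state density is the natural policy gradient \cite{Kakade}. Proposition~\ref{prop:LL} combines the performance difference formula \cite{KL} with the Lasry--Lions argument, and a Lyapunov function weighted by the equilibrium appears in \cite{Perolat}. The gradient estimator uses likelihood ratios \cite{Williams,BB} and the random probes of Polyak and Tsybakov \cite{PT}. Fixed ratios of learning rates have been analyzed for single-agent actor--critic methods \cite{CZ}. The lower bound is an application of Assouad's method \cite{Tsybakov}.

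\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} gives the assumptions and the scheme, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} contains examples. The proofs are in Section~\ref{sec:proofs}, apart from standard elliptic estimates, which are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Ergodic monotone MFGs}

Let $\T^d=\R^d/\mathbb Z^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\T^d)$, and $f(m)$ for the function $f(m,\cdot)$. For $M\ge1$, let $\cD_M$ be the convex set of probability densities with values in $[1/M,M]$.

Fix $s\ge1$ and $\Lambda\ge2$, and put $k=\lceil s\rceil-1$. The norm $\|\phi\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k$ and of the $(s-k)$-H\"older seminorms of those of order $k$. Thus $s=1$ means Lipschitz.

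\begin{assum}[Drift and running cost]\label{ass:c}
We have $\|b\|_{C^s}\le\Lambda$. The cost $c$ is Borel and is $C^2$ in $a$, with
\[
\Lambda^{-1}I\le c_{aa}\le\Lambda I,\qquad |c(x,0)|+|c_a(x,0)|\le\Lambda .
\]
On the ball $\{|a|\le\Lambda+2\}$, each function $c(x,\cdot)$ has derivatives of order $k+1$ that are $(s-k)$-H\"older with constant $\Lambda$. (For $s=1$ this follows from the bound on $c_{aa}$.)
\end{assum}

\begin{assum}[Monotone coupling]\label{ass:f}
The map $f$ is Borel. For every $M$ there is $\Lambda_M$ such that, for all $m,m'\in\cD_M$,
\[
\|f(m)\|_\infty\le\Lambda_M,\qquad \|f(m)-f(m')\|\le\Lambda_M\|m-m'\|,\qquad \langle f(m)-f(m'),m-m'\rangle\ge0 .
\]
\end{assum}

\begin{assum}[Regularity of the equilibrium]\label{ass:eq}
System \eqref{eq:MFG} has a solution with $u^*\in W^{2,p}$ for all $p<\infty$, $\|\alpha^*\|_{C^s}\le\Lambda$ and $\|m^*\|_{C^s}\le\Lambda$.
\end{assum}

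The pair $(\alpha^*,m^*)$ is then unique, by Proposition~\ref{prop:LL}. We denote by $\sG$ the class of games $(b,c,f)$ that satisfy the three assumptions with given $d$, $s$, $\Lambda$ and $(\Lambda_M)$.

\subsection{What the player observes}

The player starts from a fixed point of $\T^d$. At time $t$ she chooses an action $a_t$ and announces a density $\widehat m_t$, her belief. She observes her position \eqref{eq:state} and the scalar process
\begin{equation}\label{eq:obs}
dY_t=\bigl(c(X_t,a_t)+f(\widehat m_t,X_t)\bigr)\,dt+\sigma\,dB_t .
\end{equation}
Here $\sigma\ge0$, and $B$ is a Brownian motion independent of $W$. As in \cite{AFL,ZKBB}, the environment evaluates the cost at the distribution that the player supplies, and only at her current state and action. Subsection~\ref{sec:pop} dispenses with the announcement.

A \emph{learning rule} prescribes bounded actions and beliefs as progressively measurable functions of $(X,Y)$ and of an independent random seed. It may depend on $\sG$ and $\sigma$, but not on $(b,c,f)$. Throughout, $C$ denotes a constant that depends only on $\sG$ and $\sigma$ and may change from line to line.

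\subsection{Model-free self-fictitious-play}

For $h=2^{-j}$ with $j\ge1$, cut $\T^d$ into half-open cubes of side $h$. Let $V_h$ be the space of functions that are polynomials of degree at most $k$ on each cube. Let $P_h$ be the orthogonal projection onto $V_h$, applied componentwise to vector fields, and let $K_h$ be its kernel. The kernel vanishes unless its two arguments lie in the same cube; for $s=1$ it equals $h^{-d}$ when they do. Scaling, Taylor's formula and the Poincar\'e inequality give
\begin{equation}\label{eq:Ph}
\|K_h(\cdot,y)\|\le Ch^{-d/2},\qquad \|P_h\phi-\phi\|_\infty\le Ch^s\|\phi\|_{C^s},\qquad \|P_h\phi-\phi\|\le Ch\|\nabla\phi\| .
\end{equation}
A Borel feedback $\alpha:\T^d\to\R^d$ is \emph{admissible} if $|\alpha|\le\Lambda+1$ everywhere. Let $\Pi_h$ be the $L^2$ projection onto the convex set of admissible elements of $V_h^d$. It acts separately on each cube.

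Let $\zeta$ be uniform on the unit ball of $\R^d$. By the Riesz representation theorem in a space of polynomials, there is a polynomial map $S:\R^d\to\R^d$ such that
\begin{equation}\label{eq:S}
\E[S(\zeta)\,p(\zeta)]=\nabla p(0)\quad\text{for every polynomial $p$ of degree at most $k+1$.}
\end{equation}
In particular $\E S(\zeta)=0$. For $s=1$ one can take $S(\zeta)=(d+2)\zeta$.

\begin{defn}[Model-free SFP]\label{def:SFP}
The parameters are constants $M$, $A$, $\kappa$, rates $\lambda_n\in(0,1]$, and nonincreasing dyadic meshes $h_n$. Start from $m_0=1$ and $\alpha_0=\beta_0=0$. In round $n$, write $h=h_n$ and $R=R_n=A\log(1/h)$. Let $\tau$ be the largest number at most $h^{2s+d+3}$ such that $R/\tau$ is an integer. The round consists of five consecutive intervals $I_1,\dots,I_5$ of length $R$, and it starts where the previous one ended.
\begin{enumerate}
\item \textbf{Belief.} Announce $\widehat m_n$, the $L^2$ projection of $m_n$ onto $\cD_M$. Let $\pi_n$ be the function that equals, on each cube, the average of $\widehat m_n$ over that cube.
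\item \textbf{Play.} On $I_1,\dots,I_4$, use $a_t=\alpha_n(X_t)$. On $I_5$, use $a_t=\alpha_n(X_t)+h\zeta_t$, where $\zeta_t$ is replaced by an independent copy of $\zeta$ every $\tau$ units of time.
\item \textbf{Record.} With $Y(I)$ the increment of $Y$ over $I$, compute
\begin{align*}
\nu_n&=\frac1R\int_{I_3}K_h(\cdot,X_t)\,dt,&
z_n&=\frac1R\int_{I_3}K_h(\cdot,X_t)\bigl(dX_t-(\alpha_n+\beta_n)(X_t)\,dt\bigr),\\
\Gamma_n&=Y(I_3)+Y(I_4)-2Y(I_2),&
q_n&=\frac1{hR}\int_{I_5}K_h(\cdot,X_t)\,S(\zeta_t)\,dY_t ,
\end{align*}
and set $\widehat G_n=q_n+\frac12\Gamma_nz_n$.
\item \textbf{Update.}
\begin{equation}\label{eq:update}
m_{n+1}=m_n+\lambda_n(\nu_n-m_n),\qquad
\beta_{n+1}=\Pi_h(\beta_n+\lambda_nz_n),\qquad
\alpha_{n+1}=\Pi_h\Bigl(\alpha_n-\kappa\lambda_n\frac{\widehat G_n}{\pi_n}\Bigr).
\end{equation}
\end{enumerate}
\end{defn}

The first update is the SFP rule, written in the basis of $V_h$. The second learns the drift, which serves only to center the increments of $X$. In the third, $q_n$ measures the immediate cost of changing the action, and $\Gamma_nz_n$ measures the effect of a displacement on later costs. The scheme stores $O(h^{-d})$ numbers, and at each instant it touches only those of the cube that contains $X_t$. The projection $\widehat m_n$ is obtained by adding a constant to $m_n$ and truncating. All drifts are bounded, so the process is well defined \cite{Veretennikov}.

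\subsection{Lasry--Lions divergence}

For admissible $\alpha$, let $\cL^\alpha=\Delta+(b+\alpha)\cdot\nabla$, and let $\rho^\alpha$ be its invariant density. We abbreviate $c(x,\alpha(x))$ to $c(\alpha)$. For a bounded function $g$, the average cost $J(\alpha,g)$, the relative value $w$ and the \emph{marginal value of the action} $G(\alpha,g)$ are defined by
\begin{equation}\label{eq:Poisson}
J(\alpha,g)=\langle c(\alpha)+g,\rho^\alpha\rangle,\qquad
\cL^\alpha w+c(\alpha)+g=J(\alpha,g),\qquad
G(\alpha,g)=c_a(\alpha)+\nabla w .
\end{equation}
These objects are used only in the analysis; see Lemma~\ref{lem:frozen} for their existence. With $g^*=f(m^*)$, system \eqref{eq:MFG} says that $m^*=\rho^{\alpha^*}$ and $G(\alpha^*,g^*)=0$.

\begin{defn}
Let $\mathsf d(\alpha,\alpha')=c(\alpha)-c(\alpha')-c_a(\alpha')\cdot(\alpha-\alpha')$. The \emph{Lasry--Lions divergence} between $\alpha$ and $\alpha^*$ is
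\[
\DLL(\alpha,\alpha^*)=\langle\mathsf d(\alpha,\alpha^*),\rho^\alpha\rangle+\langle\mathsf d(\alpha^*,\alpha),m^*\rangle .
\]
\end{defn}

When $b=0$ and $\alpha=H_p(\cdot,\nabla u)$, this is the divergence used in \cite{BLRW}. The form above applies to every admissible feedback.

\section{Main results}\label{sec:main}

We measure the error in round $n$ by
\[
\Err_n=\|\alpha_n-\alpha^*\|^2+\|\widehat m_n-m^*\|^2,\qquad\text{and we put}\qquad\theta=\frac{2s}{2s+d+2}.
\]

\subsection{Constant learning rate}

\begin{thm}\label{thm:const}
There are positive constants $M,A,\kappa,\bar h,c_*,C$, depending only on $\sG$ and $\sigma$, with the following property. For every game in $\sG$, every dyadic $h\le\bar h$ and every $\lambda\in(0,1]$, model-free SFP with $h_n=h$ and $\lambda_n=\lambda$ satisfies
\[
\E[\Err_n]\le C\Bigl(e^{-c_*\lambda n}+h^{2s}+\frac{\lambda}{R}\,h^{-d-2}\Bigr)\qquad\text{for all }n\ge0 .
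\]
\end{thm}

The learning rate per unit of time is $\lambda'=\lambda/(5R)$. In terms of it, the bound at time $t$ has order $e^{-c_*\lambda't}+h^{2s}+\lambda'h^{-d-2}$. The error thus relaxes in a time of order $1/\lambda'$. The relaxation time supplied by the contraction theorem of \cite{BLRW} is exponential in the inverse of the learning rate.

\subsection{Convergence to the Nash equilibrium}

Keep the constants $M,A,\kappa,\bar h$. Given $n_0\ge1$, set
\begin{equation}\label{eq:schedule}
\lambda_n=\frac{n_0}{n+n_0},\qquad
h_n=\text{the largest dyadic mesh}\le\min\Bigl\{\bar h,\ \bigl((n+2)\log(n+2)\bigr)^{-\frac1{2s+d+2}}\Bigr\}.
\end{equation}
Let $n(T)$ be the index of the round in progress at time $T$.

\begin{thm}[Convergence and rate]\label{thm:main}
There are $n_0$ and $C$, depending only on $\sG$ and $\sigma$, such that for every game in $\sG$, model-free SFP with the schedule \eqref{eq:schedule} satisfies $\Err_n\to0$ almost surely, and
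\[
\E[\Err_{n(T)}]\le C\,T^{-\theta}\qquad\text{for all }T\ge1 .
\]
\end{thm}

\begin{rem}[Other measures of error]
By Proposition~\ref{prop:LL}, the same bound holds for the expectation of $\DLL(\alpha_{n(T)},\alpha^*)$. It also holds for the expected exploitability of $\alpha_{n(T)}$, that is, the most that a player can gain by switching to another admissible feedback when everyone else uses $\alpha_{n(T)}$.
\end{rem}

\subsection{Sharpness of the rate}

\begin{thm}[Minimax lower bound]\label{thm:lower}
Let $\sigma>0$. There is $c^*>0$, depending only on $(d,s,\sigma)$, with the following property. For every $T\ge1$, every learning rule, and every estimator $\widehat\alpha$ built from the seed and the observations up to time $T$,
\[
\sup_{(b,c,f)\in\sG}\E\|\widehat\alpha-\alpha^*\|^2\ge c^*\,T^{-\theta}.
\]
This remains true if the supremum is restricted to games with $b=0$, $f=0$ and $u^*=0$.
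\end{thm}

The theorem covers all learning rules, including those that fit a model and solve \eqref{eq:MFG} exactly. Together with Theorem~\ref{thm:main}, it shows that the minimax risk for the equilibrium feedback is of order $T^{-\theta}$.

\subsection{Independent learners}\label{sec:pop}

Suppose that a continuum of players run the scheme with independent noises, and that each pays the true mean-field cost. This means that $f(\widehat m_t,X_t)$ in \eqref{eq:obs} is replaced by $f(\mu_t,X_t)$, where $\mu_t$ is the density of the law of $X_t$. No player observes $\mu_t$ or any other player, and no belief is announced.

\begin{thm}[Independent learners]\label{thm:pop}
In this regime too, the constants can be chosen, depending only on $\sG$ and $\sigma$, so that the schedule \eqref{eq:schedule} gives $\E[\Err_{n(T)}]\le CT^{-\theta}$ for every game in $\sG$ and all $T\ge1$.
\end{thm}

\begin{rem}[Scope]
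The tuning uses the bounds that define $\sG$, including $s$. The player knows that her action enters \eqref{eq:state} additively and that the diffusion coefficient is $\sqrt2$. She observes in continuous time and can change her action at high frequency. Optimality is asserted for the feedback over the class $\sG$. We do not assert it for the density $m^*$, or for subclasses in which $c_a$ is known.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Nonlocal and local couplings}

The games of \cite{BLRW} have $b=0$ and $f(m,x)=\nabla\Phi(\langle\ell,m\rangle)\cdot\ell(x)$, with $\Phi$ convex and $c,\ell,\Phi$ of class $C^2$. Their equilibrium is a classical solution, so $\alpha^*$ and $m^*$ are Lipschitz. Each such game belongs to a class $\sG$ with $s=1$.

Next let $b=0$ and $c=\frac12|a|^2+V(x)$, with $V$ smooth. Assumption~\ref{ass:f} holds for $f(m)=\phi*m$ whenever $\phi$ is smooth and its Fourier coefficients have nonnegative real parts. This coupling has a potential only if $\phi$ is even. The assumption also holds for the local couplings $f(m,x)=m(x)^r$ with $r>0$. In both cases the equilibrium is smooth (see \cite{LL07}; in the local case $\sqrt{m^*}$ solves a defocusing semilinear elliptic equation). Hence any $s$ may be used, and $\theta$ can be taken as close to $1$ as desired.

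\subsection{A rotating coupling}

Take $d=1$, $b=0$, $c=\frac12a^2$ and
\[
f(m,x)=8\pi^2\vartheta\int_{\T}\sin\bigl(2\pi(x-x')\bigr)\,m(x')\,dx' .
\]
The coupling is skew-symmetric, hence monotone, for every $\vartheta\in\R$. The equilibrium is $(\alpha^*,m^*)=(0,1)$. On the mode $e^{2\pi ix}$, the linearized best-response map is multiplication by $i\vartheta$. It is therefore not a contraction when $|\vartheta|>1$, whereas Theorem~\ref{thm:main} applies for every $\vartheta$.

The example also indicates why $\kappa$ depends on the class. Without noise and discretization, \eqref{eq:update} becomes
\[
\dot m=\rho^\alpha-m,\qquad \dot\alpha=-\kappa\,\frac{\rho^\alpha}{m}\,G(\alpha,f(m)).
\]
Linearize at the equilibrium, with $m=1+\mu e^{2\pi ix}$ and $\alpha=\partial_x(ye^{2\pi ix})$. This gives $\dot\mu=y-\mu$ and $\dot y=-\kappa(y-i\vartheta\mu)$. The eigenvalues solve $(z+1)(z+\kappa)=i\kappa\vartheta$, and one of them has positive real part exactly when $|\vartheta|>\kappa^{1/2}+\kappa^{-1/2}$. So no single ratio $\kappa$ stabilizes the averaged equations for all monotone games.

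\section{Proofs}\label{sec:proofs}

\subsection{Regularity estimates}

\begin{lem}[Frozen dynamics]\label{lem:frozen}
There are $M,\gamma,C>0$, depending only on $(d,\Lambda)$, such that the following hold for all admissible $\alpha,\alpha'$.
\begin{enumerate}
\item[(i)] For $t\ge1$, the transition densities of $\cL^\alpha$ satisfy $p_t(x,\cdot)\in\cD_M$ and $|p_t(x,y)-\rho^\alpha(y)|\le Ce^{-\gamma t}$. The first property holds for every Borel drift $v(t,x)$ bounded by $2\Lambda+2$. Moreover $\rho^\alpha\in\cD_M$, and $\rho^\alpha$ is $\frac12$-H\"older with constant $C$.
\item[(ii)] For bounded Borel $r$, the equation $\cL^\alpha w+r=\langle r,\rho^\alpha\rangle$ has a solution in $\bigcap_{p<\infty}W^{2,p}$, unique up to a constant. If $\langle w,\rho^\alpha\rangle=0$, then
\[
\|w\|_\infty+\|\nabla w\|_\infty\le C\|r\|_\infty,\qquad\|\nabla w\|\le C\|r\| .
\]
\item[(iii)] $\|\rho^\alpha-\rho^{\alpha'}\|+\|\nabla(\rho^\alpha-\rho^{\alpha'})\|\le C\|\alpha-\alpha'\|$.
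\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app}. From now on $M$ is the constant of this lemma, and $A=\max\{2,(s+d+2)/\gamma\}$. Then, for $h\le\frac12$,
\begin{equation}\label{eq:R}
R\ge1,\qquad e^{-\gamma R}\le h^{s+d+2},\qquad R^3\le Ch^{-1}.
\end{equation}

\subsection{The Lasry--Lions identity}

\begin{prop}\label{prop:LL}
Let $\alpha$ be admissible, let $\|g\|_\infty\le\Lambda_M$, and put $e=\alpha-\alpha^*$ and $G=G(\alpha,g)$. Then
\begin{equation}\label{eq:LL}
\langle m^*e,G\rangle=\DLL(\alpha,\alpha^*)+\langle g-g^*,\rho^\alpha-m^*\rangle .
\end{equation}
With $c_0=(\Lambda M)^{-1}$, we also have
\begin{equation}\label{eq:Gbounds}
c_0\|e\|^2\le\DLL(\alpha,\alpha^*)\le C\|e\|^2,\qquad\|G\|_\infty\le C,\qquad\|G\|\le C\bigl(\|e\|+\|g-g^*\|\bigr).
\end{equation}
Finally, $J(\alpha,f(\rho^\alpha))-J(\alpha',f(\rho^\alpha))\le C\|e\|^2$ for every admissible $\alpha'$.
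\end{prop}

\begin{proof}
Let $w$ solve \eqref{eq:Poisson}. For admissible $\alpha'$ we have $\cL^\alpha w=\cL^{\alpha'}w+(\alpha-\alpha')\cdot\nabla w$. Integrating \eqref{eq:Poisson} against $\rho^{\alpha'}$ therefore gives
\begin{equation}\label{eq:PD}
J(\alpha,g)-J(\alpha',g)=\bigl\langle(\alpha-\alpha')\cdot G(\alpha,g)-\mathsf d(\alpha',\alpha),\ \rho^{\alpha'}\bigr\rangle .
\end{equation}
Apply this to the triples $(\alpha,\alpha^*,g)$ and $(\alpha^*,\alpha,g^*)$, and use $G(\alpha^*,g^*)=0$:
\begin{align*}
J(\alpha,g)-J(\alpha^*,g)&=\langle m^*e,G\rangle-\langle\mathsf d(\alpha^*,\alpha),m^*\rangle,\\
J(\alpha^*,g^*)-J(\alpha,g^*)&=-\langle\mathsf d(\alpha,\alpha^*),\rho^\alpha\rangle .
\end{align*}
The two left-hand sides add up to $\langle g-g^*,\rho^\alpha-m^*\rangle$. This proves \eqref{eq:LL}.

The bounds on $\DLL$ follow from $\frac1{2\Lambda}|\alpha-\alpha'|^2\le\mathsf d(\alpha,\alpha')\le\frac\Lambda2|\alpha-\alpha'|^2$ and $\rho^\alpha,m^*\in\cD_M$. The bound on $\|G\|_\infty$ follows from Lemma~\ref{lem:frozen}(ii). Since $\nabla u^*=-c_a(\alpha^*)$, subtracting the equations for $w$ and $u^*$ shows that
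\[
\cL^\alpha(w-u^*)+\mathsf d(\alpha,\alpha^*)+g-g^*\quad\text{is constant.}
\]
As $\mathsf d(\alpha,\alpha^*)\le C|e|$, Lemma~\ref{lem:frozen}(ii) gives $\|\nabla(w-u^*)\|\le C(\|e\|+\|g-g^*\|)$. The bound on $\|G\|$ follows, because $G=c_a(\alpha)-c_a(\alpha^*)+\nabla(w-u^*)$.

By Young's inequality, the right-hand side of \eqref{eq:PD} is at most $\frac12\Lambda M\|G(\alpha,g)\|^2$. For $g=f(\rho^\alpha)$, Lemma~\ref{lem:frozen}(iii) gives $\|g-g^*\|\le C\|e\|$, and the last claim follows.
\end{proof}

\subsection{The statistics of one round}

Let $\E_n$ denote conditional expectation given the past at the start of round $n$. Put
\[
e_n=\alpha_n-\alpha^*,\quad\rho_n=\rho^{\alpha_n},\quad g_n=f(\widehat m_n),\quad G_n=G(\alpha_n,g_n),\quad\cV_n=\frac{h_n^{-d-2}}{R_n}.
\]
By \eqref{eq:R}, $R_n^2h_n^{-d}\le C\cV_n$.

\begin{lem}\label{lem:round}
With $h=h_n$, the following bounds hold.
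\begin{enumerate}
\item[(i)] $\|\E_n\nu_n-\rho_n\|\le C(h^s+h\|e_n\|)$ and $\|\nu_n\|\le Ch^{-d/2}$.
\item[(ii)] $\|\E_nz_n-P_h(\rho_n(b-\beta_n))\|\le Ch^s$ and $\E_n\|z_n\|^4\le Ch^{-2d}$.
\item[(iii)] $\|\E_n\widehat G_n-P_h(\rho_nG_n)\|\le C(h^s+\|b-\beta_n\|)$ and $\E_n\|\widehat G_n\|^2\le C\cV_n$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $n$, write $\E$ for $\E_n$, and put the origin of time at the start of the round.

\medskip
\noindent\emph{Step 1: proof of (i) and (ii).}
Let $\bar p$ be the average of $p_t(X_0,\cdot)$ over $t\in I_3$. Then $|\bar p-\rho|\le Ch^s$ by Lemma~\ref{lem:frozen}(i) and \eqref{eq:R}, and $\E\nu=P_h\bar p$. By \eqref{eq:Ph} and Lemma~\ref{lem:frozen}(iii),
\[
\|P_h\rho-\rho\|\le Ch\|\nabla(\rho-m^*)\|+\|P_hm^*-m^*\|\le C(h\|e\|+h^s).
\]
Together with the first bound in \eqref{eq:Ph}, this proves (i). Next,
\begin{equation}\label{eq:z}
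z=\frac1R\int_{I_3}K_h(\cdot,X_t)(b-\beta)(X_t)\,dt+\frac{\sqrt2}R\int_{I_3}K_h(\cdot,X_t)\,dW_t .
\end{equation}
Hence $\E z=P_h(\bar p\,(b-\beta))$. The moment bound follows from \eqref{eq:Ph} and the Burkholder--Davis--Gundy inequality in Hilbert space. This proves (ii).

\medskip
\noindent\emph{Step 2: the term $\Gamma z$.}
The running cost is bounded, so $\E\Gamma^4\le CR^4$. Therefore $\E\|\Gamma z\|^2\le CR^2h^{-d}\le C\cV$. The same estimates hold conditionally on $X_R$, whose density is within $Ce^{-\gamma R}$ of $\rho$. We may thus compute $\E[\Gamma z]$ as if $X$ were stationary on $[R,4R]$, at the price of an error of norm at most $Ce^{-\gamma R}Rh^{-d/2}\le Ch^s$. We assume stationarity for the rest of this step.

Let $r=c(\alpha)+g-J(\alpha,g)$, so that $\langle r,\rho\rangle=0$. Let $\varpi=-2$ on $I_2$ and $\varpi=1$ on $I_3\cup I_4$. Since $\int\varpi\,dt=0$,
\[
\Gamma=\int_R^{4R}\varpi(t)\,r(X_t)\,dt+\sigma\int_R^{4R}\varpi(t)\,dB_t .
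\]
The last term is centered and independent of $z$, so it does not contribute to $\E[\Gamma z]$. Fix $\phi\in V_h^d$. By \eqref{eq:z},
\[
\langle\phi,z\rangle=\frac{\sqrt2}RN+\frac1R\int_{I_3}\psi(X_t)\,dt,\qquad N=\int_{I_3}\phi(X_t)\cdot dW_t,\qquad\psi=\phi\cdot(b-\beta).
\]
Let $w$ solve \eqref{eq:Poisson} with $\langle w,\rho\rangle=0$. The It\^o--Krylov formula \cite{Krylov} gives
\[
\int_{2R}^{4R}r(X_t)\,dt=w(X_{2R})-w(X_{4R})+\sqrt2\int_{2R}^{4R}\nabla w(X_t)\cdot dW_t .
\]
Quantities known at time $2R$ are uncorrelated with $N$. The variable $N$ is known at time $3R$, and the conditional mean of $w(X_{4R})$ at that time is $O(e^{-\gamma R})$. By the It\^o isometry,
\[
\E[N\Gamma]=\sqrt2\,R\,\langle\phi,\rho\nabla w\rangle+O\bigl(\sqrt R\,e^{-\gamma R}\|\phi\|\bigr).
\]
For the other term we use
\[
\bigl|\E[\psi(X_t)\,r(X_{t'})]\bigr|\le Ce^{-\gamma|t-t'|}\|\psi\|_{L^1}.
\]
For $|t-t'|\le1$ this holds because $r$ and $\rho$ are bounded. For $|t-t'|>1$, the joint density of $(X_t,X_{t'})$ is uniformly within $Ce^{-\gamma|t-t'|}$ of $\rho\otimes\rho$, and $\langle r,\rho\rangle=0$. Integrating in $t$ and $t'$ yields
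\[
\Bigl|\E\Bigl[\frac\Gamma R\int_{I_3}\psi(X_t)\,dt\Bigr]\Bigr|\le C\|\phi\|\,\|b-\beta\| .
\]
Taking the supremum over $\phi$ of norm one, and returning to the original process, we obtain
\begin{equation}\label{eq:Gz}
\bigl\|\tfrac12\E[\Gamma z]-P_h(\rho\nabla w)\bigr\|\le C(h^s+\|b-\beta\|).
\end{equation}

\medskip
\noindent\emph{Step 3: the mean of $q$.}
Let $I_{5,j}$, for $1\le j\le R/\tau$, be the probing intervals, and let $\zeta_j$ be the probes. Define the $V_h^d$-valued functions
\[
F(x,\zeta)=h^{-1}K_h(\cdot,x)\,S(\zeta)\bigl(c(x,\alpha(x)+h\zeta)+g(x)\bigr),\qquad\Psi_j=\int_{I_{5,j}}F(X_t,\zeta_j)\,dt .
\]
Then $\|F\|\le Ch^{-d/2-1}$, and
\begin{equation}\label{eq:q}
q=\frac1R\sum_j\Psi_j+\frac\sigma{hR}\int_{I_5}K_h(\cdot,X_t)S(\zeta_t)\,dB_t .
\end{equation}
Let $\bar F(x)$ be the average of $F(x,\zeta)$ over $\zeta$. A Taylor expansion of order $k+1$ in the action has remainder $O(h^{s+1})$, by Assumption~\ref{ass:c}. So \eqref{eq:S} gives
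\begin{equation}\label{eq:Fbar}
\bar F(x)=K_h(\cdot,x)\bigl(c_a(x,\alpha(x))+O(h^s)\bigr),
\end{equation}
uniformly in $x$.

The probes move the state, and we must show that this effect is negligible. Let $\mathbb Q$ be the law under which $X$ keeps the generator $\cL^\alpha$ on $I_5$, is driven by a Brownian motion $W'$, and is independent of the probes. By Girsanov's theorem, the true law has density $\prod_j\ell_j$ with respect to $\mathbb Q$, where
\[
\ell_j=\exp\Bigl(\frac h{\sqrt2}\,\zeta_j\cdot W'(I_{5,j})-\frac{h^2\tau}4|\zeta_j|^2\Bigr).
\]
Under $\mathbb Q$ the $\ell_j$ are independent with mean one, and $\E_{\mathbb Q}\ell_j^2\le e^{\tau/2}$. Let $\bar\ell_j$ be the average of $\ell_j$ over $\zeta_j$. If $\zeta,\zeta'$ are independent probes, Hoeffding's lemma gives
\[
\E_{\mathbb Q}\bar\ell_j^{\,2}=\E\exp\bigl(\tfrac12h^2\tau\,\zeta\cdot\zeta'\bigr)\le e^{\tau^2/8}.
\]
The variable $\Psi_j$ depends only on $\zeta_j$ and on the path of $X$ up to the end of $I_{5,j}$. Hence $\E\Psi_j=\E_{\mathbb Q}[\Psi_j\,\ell_j\prod_{i<j}\bar\ell_i]$. The density in this formula has mean one and variance at most $e^{\tau/2+R\tau/8}-1\le CR\tau$. By the Cauchy--Schwarz inequality, the choice of $\tau$ and \eqref{eq:R},
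\[
\|\E\Psi_j-\E_{\mathbb Q}\Psi_j\|\le C\sqrt{R\tau}\;\tau h^{-d/2-1}\le C\tau h^s .
\]
Moreover $\E_{\mathbb Q}\Psi_j=\int_{I_{5,j}}\E_{\mathbb Q}\bar F(X_t)\,dt$. Under $\mathbb Q$, the density of $X_t$ is within $Ch^s$ of $\rho$. So \eqref{eq:q} and \eqref{eq:Fbar} give
\[
\|\E q-P_h(\rho\,c_a(\alpha))\|\le Ch^s .
\]
With \eqref{eq:Gz}, this proves the first bound in (iii).

\medskip
\noindent\emph{Step 4: the second moment of $q$.}
The stochastic integral in \eqref{eq:q} has second moment at most $Ch^{-d-2}/R=C\cV$. Let $\bar\Psi_j$ be the conditional mean of $\Psi_j$ given the past before $\zeta_j$ is drawn. The conditional density with respect to $\mathbb Q$ is $\ell_j$, which has variance at most $C\tau$. Hence, by \eqref{eq:Fbar},
\[
\|\bar\Psi_j\|\le C\tau h^{-d/2}+C\sqrt\tau\,\tau h^{-d/2-1}\le C\tau h^{-d/2}.
\]
The differences $\Psi_j-\bar\Psi_j$ are orthogonal and have norm at most $C\tau h^{-d/2-1}$. Therefore
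\[
\E\Bigl\|\frac1R\sum_j\Psi_j\Bigr\|^2\le Ch^{-d}+C\tau\,\frac{h^{-d-2}}R\le C\cV .
\]
With the moment bound of Step~2, this completes the proof.
\end{proof}

\subsection{A Lyapunov functional}

Assume $h_n\le\bar h$ for all $n$. Define the weights
\[
\omega_{n,j}=\lambda_j\prod_{j<i<n}(1-\lambda_i)\quad(0\le j<n),\qquad\omega_{n,-1}=\prod_{0\le i<n}(1-\lambda_i).
\]
They add up to one, and $m_n=\omega_{n,-1}+\sum_j\omega_{n,j}\nu_j$. Sums over $j$ run over $0\le j<n$ unless stated otherwise. Let $\pi_n^*$ be obtained by averaging $m^*$ over the cubes of side $h_n$. Our Lyapunov functional is $U_n=\cE_n+D_n$, where
\[
\cE_n=\int\pi_n^*\,|e_n|^2,\qquad D_n=\omega_{n,-1}+\sum_j\omega_{n,j}\|\alpha_n-\alpha_j\|^2 .
\]
The term $D_n$ measures how far the current feedback is from those that produced the belief. The remaining errors are collected in
\[
Z_n=\|\cM_n\|^2+\sum_j\omega_{n,j}h_j^{2s}+h_n^{2s}+\|b-\beta_n\|^2,\qquad\cM_n=\sum_j\omega_{n,j}(\nu_j-\E_j\nu_j).
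\]

\begin{prop}\label{prop:step}
There are $\bar h,\kappa,c_1>0$, depending only on $\sG$ and $\sigma$, with $c_1\le1/(2M)$, such that $\Err_n\le C(U_n+Z_n)$ and
\begin{align}
\E_n\|b-\beta_{n+1}\|^2&\le\Bigl(1-\frac{\lambda_n}M\Bigr)\|b-\beta_n\|^2+C\lambda_n\bigl(h_n^{2s}+\lambda_n\cV_n\bigr),\label{eq:beta}\\
\E_nU_{n+1}&\le(1+\chi_n)\Bigl[(1-c_1\lambda_n)U_n+C\lambda_n\bigl(Z_n+\lambda_n\cV_n\bigr)\Bigr].\label{eq:U}
\end{align}
Here $\chi_n=Ch_n^{1/2}$ if $h_{n+1}<h_n$, and $\chi_n=0$ otherwise. In particular $\sum_n\chi_n\le C$.
\end{prop}

\begin{proof}
We take $\kappa\le1$, and $\bar h$ so small that $P_h\alpha^*$ and $P_hb$ are admissible for $h\le\bar h$, which \eqref{eq:Ph} allows. The constants $C$ in this proof do not depend on $\bar h$ or $\kappa$. We write $h$, $\lambda$, $e$, $\rho$, $G$, $\pi$, $\pi^*$ for the quantities of round $n$, and we put $\eta=\kappa\lambda$ and
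\[
\Xi=h^s+\|b-\beta_n\|+\|\widehat m_n-\rho\| .
\]
Since the spaces $V_h$ are nested, $\beta_n$ and all the $\alpha_j$ with $j\le n$ are admissible elements of $V_h^d$.

\medskip
\noindent\emph{Step 1: the drift.}
The map $\Pi_h$ is nonexpansive and fixes $P_hb$, and $P_hb-b$ is orthogonal to $V_h^d$. Hence
\[
\E_n\|\beta_{n+1}-b\|^2\le\|\beta_n-b\|^2+2\lambda\langle P_h(\beta_n-b),\E_nz_n\rangle+\lambda^2\E_n\|z_n\|^2 .
\]
By Lemma~\ref{lem:round}(ii) and \eqref{eq:Ph}, the scalar product is at most $-M^{-1}\|\beta_n-b\|^2+Ch^s\|\beta_n-b\|$. Young's inequality gives \eqref{eq:beta}.

\medskip
\noindent\emph{Step 2: the belief.}
Since $\rho\in\cD_M$, we have $\|\widehat m_n-\rho\|\le\|m_n-\rho\|$. Decompose
\[
m_n-\rho=\cM_n+\sum_j\omega_{n,j}\bigl[(\E_j\nu_j-\rho_j)+(\rho_j-\rho)\bigr]+\omega_{n,-1}(1-\rho).
\]
By Lemmas~\ref{lem:round}(i) and~\ref{lem:frozen}(iii), and $\|e_j\|\le\|e\|+\|\alpha_n-\alpha_j\|$, the bracket has norm at most $C(h_j^s+\bar h\|e\|+\|\alpha_n-\alpha_j\|)$. Jensen's inequality gives
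\begin{equation}\label{eq:Xi}
\Xi^2\le C\bigl(D_n+Z_n+\bar h^2\|e\|^2\bigr).
\end{equation}
As $\|\widehat m_n-m^*\|\le\Xi+C\|e\|$ and $\pi^*\ge1/M$, it follows that $\Err_n\le C(U_n+Z_n)$.

\medskip
\noindent\emph{Step 3: the mean direction.}
Let $\bar G=\E_n\widehat G_n/\pi$. The weights $\pi$ and $\pi^*$ are constant on cubes and take values in $[1/M,M]$. In particular $(\pi^*/\pi)P_he\in V_h^d$, and Lemma~\ref{lem:round}(iii) gives
\[
\langle\pi^*P_he,\bar G\rangle\ge\Bigl\langle\frac{\pi^*\rho}{\pi}\,P_he,\ G\Bigr\rangle-C\Xi\|e\| .
\]
Let $\bar\rho$ be obtained by averaging $\rho$ over cubes. The H\"older continuity of $\rho$ and $m^*$ gives
\[
\Bigl|\frac{\pi^*\rho}\pi-m^*\Bigr|\le C\bigl(h^{1/2}+|\bar\rho-\pi|\bigr),\qquad\text{and}\qquad\|\bar\rho-\pi\|\le\|\rho-\widehat m_n\|\le\Xi .
\]
We bound the contribution of $h^{1/2}$ using $\|G\|$, and that of $|\bar\rho-\pi|$ using $\|G\|_\infty\le C$. We also have $\|P_he-e\|=\|P_h\alpha^*-\alpha^*\|\le Ch^s$. Proposition~\ref{prop:LL} then yields
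\begin{equation}\label{eq:dir}
\langle\pi^*P_he,\bar G\rangle\ge c_0\|e\|^2+\langle g_n-g^*,\rho-m^*\rangle-C\bigl(h^s+h^{1/2}\|e\|\bigr)\|G\|-C\Xi\|e\| .
\end{equation}
Lemma~\ref{lem:round}(iii) also gives $\|\bar G\|\le C(\|G\|+\Xi)$.

Now we use $g_n=f(\widehat m_n)$. Assumption~\ref{ass:f}, Lemma~\ref{lem:frozen}(iii) and \eqref{eq:Gbounds} give
\begin{equation}\label{eq:coupling}
\langle g_n-g^*,\rho-m^*\rangle\ge\langle f(\widehat m_n)-f(\rho),\rho-m^*\rangle\ge-C\Xi\|e\|,\qquad\|G\|\le C(\|e\|+\Xi).
\end{equation}
Insert these bounds in \eqref{eq:dir}, and apply Young's inequality and \eqref{eq:Xi}. We obtain
\[
\langle\pi^*P_he,\bar G\rangle\ge\bigl(\tfrac34c_0-C\bar h^{1/2}\bigr)\|e\|^2-C(D_n+Z_n).
\]
Fix $\bar h$ so that the coefficient of $\|e\|^2$ is at least $c_0/2$. With $c_2=c_0/(2M)$, we have shown that
\begin{equation}\label{eq:dir2}
\langle\pi^*P_he,\bar G\rangle\ge c_2\cE_n-C(D_n+Z_n),\qquad\|\bar G\|^2\le C(\cE_n+D_n+Z_n).
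\end{equation}

\medskip
\noindent\emph{Step 4: the feedback.}
Because $\Pi_h$ acts cube by cube, it is also nonexpansive for the weight $\pi^*$. It fixes $P_h\alpha^*$, and $P_h\alpha^*-\alpha^*$ is orthogonal to $V_h^d$ for this weight. By Lemma~\ref{lem:round}(iii) and \eqref{eq:dir2},
\begin{equation}\label{eq:E}
\begin{aligned}
\E_n\int\pi^*|e_{n+1}|^2&\le\cE_n-2\eta\langle\pi^*P_he,\bar G\rangle+C\eta^2\cV_n\\
&\le(1-2c_2\eta)\cE_n+C\eta(D_n+Z_n)+C\eta^2\cV_n .
\end{aligned}
\end{equation}

\medskip
\noindent\emph{Step 5: the lag.}
The projection $\Pi_h$ also fixes each earlier feedback $\alpha_j$. So for $0\le j\le n$,
\[
\E_n\|\alpha_{n+1}-\alpha_j\|^2\le\|\alpha_n-\alpha_j\|^2+2\eta\|\bar G\|\,\|\alpha_n-\alpha_j\|+C\eta^2\cV_n .
\]
Multiply by $\omega_{n+1,j}$ and sum over $0\le j\le n$. We have $\omega_{n+1,j}=(1-\lambda)\omega_{n,j}$ for $-1\le j<n$, and $\|\alpha_n-\alpha_j\|=0$ for $j=n$. Hence
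\begin{equation}\label{eq:D}
\begin{aligned}
\E_nD_{n+1}&\le(1-\lambda)D_n+2\eta\|\bar G\|\sqrt{D_n}+C\eta^2\cV_n\\
&\le\Bigl(1-\frac\lambda2\Bigr)D_n+C\kappa\eta\,(\cE_n+D_n+Z_n)+C\eta^2\cV_n .
\end{aligned}
\end{equation}
The second line uses $2\eta\|\bar G\|\sqrt{D_n}\le\frac\lambda2D_n+2\kappa\eta\|\bar G\|^2$ and \eqref{eq:dir2}.

\medskip
\noindent\emph{Step 6: conclusion.}
Add \eqref{eq:E} and \eqref{eq:D}. The coefficient of $\cE_n$ is at most $1-(2c_2-C\kappa)\kappa\lambda$, and that of $D_n$ is at most $1-(\frac12-C\kappa)\lambda$. Fix $\kappa$ so that $C\kappa\le\min\{c_2,\frac14\}$, and let $c_1=\min\{c_2\kappa,\frac14,\frac1{2M}\}$. Finally, $m^*$ is H\"older and bounded below, so $\pi_{n+1}^*\le(1+\chi_n)\pi_n^*$. This proves \eqref{eq:U}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:const} and~\ref{thm:main}}

The variable $\cM_n$ is a sum of martingale differences of norm at most $C\omega_{n,j}h_n^{-d/2}$. Burkholder's inequality in Hilbert space gives, for every $p\ge2$,
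\begin{equation}\label{eq:M}
\E\|\cM_n\|^p\le C_p\bigl(h_n^{-d}\,\Omega_n\bigr)^{p/2},\qquad\Omega_n=\sum_j\omega_{n,j}^2 .
\end{equation}
Note that $\Omega_0=0$ and $\Omega_{n+1}\le(1-\lambda_n)\Omega_n+\lambda_n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Here $\chi_n=0$ and $\Omega_n\le\lambda$. Put $y=h^{2s}+\lambda h^{-d-2}/R$. By \eqref{eq:beta} and \eqref{eq:M}, $\E Z_n\le C(e^{-\lambda n/M}+y)$. Insert this in \eqref{eq:U} and iterate. Since $U_0\le C$ and $c_1\le1/(2M)$, we obtain $\E U_n\le C(e^{-c_1\lambda n}+y)$. The theorem follows from $\Err_n\le C(U_n+Z_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n_0=2/c_1$, and put $v_n=((n+2)\log(n+2))^{-\theta}$. The schedule \eqref{eq:schedule} makes $R_n$ comparable to $\log(n+2)$, and therefore
\[
h_n^{2s}+\lambda_n\cV_n\le Cv_n .
\]
We use the following fact. Suppose that $x_n\ge0$, $x_0\le C$ and
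\[
x_{n+1}\le(1+\chi_n)\bigl[(1-c_1\lambda_n)x_n+C\lambda_nv_n\bigr].
\]
Then $x_n\le Cv_n$. Indeed, $\prod_{i\le j<n}(1-c_1\lambda_j)\le\bigl(\frac{i+n_0}{n+n_0}\bigr)^2$, and $\sum_n\chi_n\le C$. So
\[
x_n\le\frac C{(n+n_0)^2}\Bigl(1+\sum_{i<n}(i+n_0)v_i\Bigr)\le Cv_n ,
\]
because $\theta<1$ makes $(i+2)v_i$ eventually increasing. The same argument with $\lambda_n$ in place of $v_n$ gives $\Omega_n\le C\lambda_n$.

Apply the fact to $\E\|b-\beta_n\|^2$, using \eqref{eq:beta}. Apply it also to $\sum_j\omega_{n,j}h_j^{2s}$, which satisfies $x_{n+1}=(1-\lambda_n)x_n+\lambda_nh_n^{2s}$. With \eqref{eq:M} and $h_n^{-d}\le C\cV_n$, this gives $\E Z_n\le Cv_n$. A third application, to \eqref{eq:U}, gives $\E U_n\le Cv_n$. Hence $\E[\Err_n]\le Cv_n$. Round $n$ ends before time $C(n+2)\log(n+2)$, so $v_{n(T)}\le CT^{-\theta}$. This proves the rate.

For almost sure convergence, note that $\sum_n\lambda_n(\E Z_n+\lambda_n\cV_n)\le C\sum_n\lambda_nv_n<\infty$. By the Robbins--Siegmund theorem \cite{RS}, a nonnegative adapted sequence converges almost surely if it satisfies $\E_nx_{n+1}\le(1+\chi_n)x_n+y_n$ with $\chi_n,y_n\ge0$ almost surely summable. So $U_n$ and $\|b-\beta_n\|^2$ converge almost surely, and both limits vanish by Fatou's lemma. By \eqref{eq:M}, $\E\|\cM_n\|^p\le C_pv_n^{p/2}$, which is summable for $p>2/\theta$. Hence $\cM_n\to0$ almost surely. Thus $U_n+Z_n\to0$, and $\Err_n\to0$.
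\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

\begin{proof}
Within a round, the actions do not depend on the costs observed in that round. The process and the densities $\mu_t$ are therefore defined round by round. The costs on $I_1$ are not used. On $I_2\cup\dots\cup I_5$ we have $\mu_t\in\cD_M$, by Lemma~\ref{lem:frozen}(i) applied conditionally on the past at the start of the round and on the probes.

Redefine $g_n=f(\E\rho_n)$, which is deterministic, and $G_n=G(\alpha_n,g_n)$. We claim that Lemma~\ref{lem:round} still holds. Its moment bounds use only the boundedness of the cost. On $I_5$, the term $f(\mu_t,x)$ is bounded and drops out of \eqref{eq:Fbar}, since $\E S(\zeta)=0$. On $I_2\cup I_3\cup I_4$ we have $|\mu_t-\E\rho_n|\le Ce^{-\gamma R}$, so $\|f(\mu_t)-g_n\|\le Ce^{-\gamma R}$. The conditional density of $X_t$ is at most $M$ on these intervals. Replacing $f(\mu_t)$ by $g_n$ therefore changes $\Gamma_n$ by a variable whose conditional second moment is at most $CR^2e^{-2\gamma R}$. This changes $\E_n[\Gamma_nz_n]$ by at most $CRe^{-\gamma R}h^{-d/2}\le Ch^s$ in norm, and the claim follows.

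In the proof of Proposition~\ref{prop:step}, the form of $g_n$ enters only through \eqref{eq:coupling}. We replace that line by
\[
\E\langle g_n-g^*,\rho_n-m^*\rangle=\langle f(\E\rho_n)-f(m^*),\E\rho_n-m^*\rangle\ge0,\qquad\E\|G_n\|^2\le C\,\E\|e_n\|^2 .
\]
The second bound follows from \eqref{eq:Gbounds} and $\|g_n-g^*\|\le C\,\E\|e_n\|$. Taking expectations in \eqref{eq:dir}, we find that \eqref{eq:dir2} holds in expectation. So do \eqref{eq:E}, \eqref{eq:D} and \eqref{eq:U}. The proof of the rate in Theorem~\ref{thm:main} uses these inequalities only in expectation, and it applies unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In this proof, constants depend only on $(d,s)$.

\medskip
\noindent\emph{Step 1: a family of games.}
Let $h=1/\lceil T^{1/(2s+d+2)}\rceil$, and cut $\T^d$ into $h^{-d}$ cubes $Q=x_Q+[0,h)^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$, and a function $\varphi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball. For signs $\xi=(\xi_Q)$ and a small $\epsilon>0$, put
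\[
\Theta_\xi(x)=\epsilon h^{s+1}\sum_Q\xi_Q\,\psi\Bigl(\frac{x-x_Q}h\Bigr),\qquad\alpha_\xi=\nabla\Theta_\xi,\qquad c_\xi(x,a)=\frac12\bigl|a-\alpha_\xi(x)\,\varphi(a/h)\bigr|^2 .
\]
Then $\|\alpha_\xi\|_{C^s}\le C\epsilon$ and $|\alpha_\xi|\le C\epsilon h^s\le C\epsilon h$. With $y=a/h$,
\begin{equation}\label{eq:cxi}
c_\xi(x,a)-\tfrac12|a|^2=-h\,\alpha_\xi(x)\cdot y\,\varphi(y)+\tfrac12|\alpha_\xi(x)|^2\varphi(y)^2 .
\end{equation}
The derivatives of order $j\ge0$ in $a$ of this difference are bounded by $C_j\epsilon h^{s+1-j}$. Since $s\ge1$, its Hessian is $O(\epsilon)$. By interpolation, its derivatives of order $k+1$ have $(s-k)$-H\"older seminorm $O(\epsilon)$. Hence $c_\xi$ satisfies Assumption~\ref{ass:c} for small $\epsilon$.

Take $b=0$ and $f=0$. For small $\epsilon$ we have $|\alpha_\xi|\le h$, so the nonnegative function $c_\xi(x,\cdot)$ vanishes at $\alpha_\xi(x)$. Thus \eqref{eq:MFG} is solved by $u^*=0$, $\delta^*=0$, $\alpha^*=\alpha_\xi$ and $m^*\propto e^{\Theta_\xi}$. For small $\epsilon$ we also have $\|m^*\|_{C^s}\le2$, so all these games belong to $\sG$.

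\medskip
\noindent\emph{Step 2: information.}
Let $\mathbb P_\xi$ be the law of the seed and of $(X,Y)$ on $[0,T]$. Let $\xi^Q$ be $\xi$ with the sign at $Q$ reversed. By \eqref{eq:cxi}, $|c_\xi-c_{\xi^Q}|\le C\epsilon h^{s+1}\mathbf 1_Q(x)$ for all actions. The two games differ only in the drift of $Y$, so Girsanov's theorem gives
\[
\mathrm{KL}(\mathbb P_\xi\,|\,\mathbb P_{\xi^Q})\le\frac{C\epsilon^2h^{2s+2}}{\sigma^2}\,\E_\xi\int_0^T\mathbf 1_Q(X_t)\,dt .
\]
The average of the right-hand side over the $h^{-d}$ cubes is $C\epsilon^2\sigma^{-2}h^{2s+d+2}T\le C\epsilon^2\sigma^{-2}$. Fix $\epsilon$, depending on $(d,s,\sigma)$, so that this is at most $\frac12$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^Q})$ has average at most $\frac12$ over $\xi$ and $Q$.

\medskip
\noindent\emph{Step 3: Assouad's argument.}
For every value of $\widehat\alpha$,
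\[
\int_Q|\widehat\alpha-\alpha_\xi|^2+\int_Q|\widehat\alpha-\alpha_{\xi^Q}|^2\ge\frac12\int_Q|\alpha_\xi-\alpha_{\xi^Q}|^2=2\epsilon^2h^{2s+d}\int|\nabla\psi|^2 .
\]
Integrate against $\mathbb P_\xi\wedge\mathbb P_{\xi^Q}$, which has mass $1-\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^Q})$. Then average over $\xi$ and sum over $Q$. This shows that the average over $\xi$ of $\E_\xi\|\widehat\alpha-\alpha_\xi\|^2$ is at least $\frac12\epsilon^2h^{2s}\int|\nabla\psi|^2$. Since $h\ge\frac12T^{-1/(2s+d+2)}$, the theorem follows.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:frozen}}\label{app}

\begin{proof}
Write $v=b+\alpha$, $\rho=\rho^\alpha$ and $\rho'=\rho^{\alpha'}$.

\medskip
\noindent\emph{Step 1: densities.}
By Aronson's theorem \cite{Aronson}, the fundamental solution associated with $\Delta+v(t,x)\cdot\nabla$ on $\R^d$ has two-sided Gaussian bounds on bounded time intervals, with constants that depend only on $d$ and $\sup|v|$. Periodizing gives $1/M\le p_1\le M$ on the torus. By the Chapman--Kolmogorov equation, the same bounds hold for all $t\ge1$.

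Doeblin's theorem gives a unique invariant density $\rho\in\cD_M$ and exponential convergence in total variation. One more unit of time turns this into the uniform bound on $p_t-\rho$. Since $\Delta\rho=\nabla\cdot(v\rho)$ and $v\rho$ is bounded, the Calder\'on--Zygmund inequality gives $\|\nabla\rho\|_{L^{2d}}\le C$. Morrey's inequality gives the H\"older bound.

\medskip
\noindent\emph{Step 2: the Poisson equation.}
Let $p>d$. The operator $\cL^\alpha:W^{2,p}\to L^p$ is a compact perturbation of $\Delta$, so it is Fredholm of index zero. By the It\^o--Krylov formula and Step~1, its kernel consists of the constants. Its range is therefore the set of functions orthogonal to $\rho$. This gives existence and uniqueness of $w$. It also shows that $\rho$ is the only bounded probability density that solves the stationary Fokker--Planck equation.

Put $\tilde r=r-\langle r,\rho\rangle$. If $\langle w,\rho\rangle=0$, then $w(x)=\int_0^\infty\E_x[\tilde r(X_t)]\,dt$, so $\|w\|_\infty\le C\|r\|_\infty$. The $W^{2,p}$ estimate \cite[Chapter~9]{GT} and the Sobolev embedding then bound $\|\nabla w\|_\infty$. Next, the identity $\langle\cL^\alpha(w^2),\rho\rangle=0$ and the Poincar\'e inequality give
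\[
\int\rho\,|\nabla w|^2=\int\rho\,\tilde r\,\Bigl(w-\int w\Bigr)\le C\|r\|\,\|\nabla w\| .
\]
Since $\rho\ge1/M$, this proves (ii).

\medskip
\noindent\emph{Step 3: dependence on the feedback.}
Take $r=\rho'-\rho$ in (ii), and integrate the equation against $\rho'$. Since $\langle\cL^{\alpha'}w,\rho'\rangle=0$,
\[
\|\rho'-\rho\|^2=\int\rho'\,(\alpha'-\alpha)\cdot\nabla w\le C\|\alpha'-\alpha\|\,\|\rho'-\rho\| .
\]
Finally, $\Delta(\rho-\rho')=\nabla\cdot\bigl(v\rho-(b+\alpha')\rho'\bigr)$. Therefore
\[
\|\nabla(\rho-\rho')\|\le\|v\rho-(b+\alpha')\rho'\|\le C\|\alpha-\alpha'\|,
\]
which proves (iii).
\end{proof}

\end{document}
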